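\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb{E}}\def\FF{\mathbb{F}}\def\LL{\mathbb{L}}\def\RR{\mathbb{R}}
\def\cF{\mathcal{F}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}\def\cN{\mathcal{N}}\def\cP{\mathcal{P}}\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}
\def\al{\alpha}\def\be{\beta}\def\la{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A projection proof of the Xiong--Xu theorem on mean-field linear quadratic control with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
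We consider the mean-field stochastic linear quadratic (MFSLQ for short) control problem with bounded random coefficients, nonnegative weights and a uniformly positive control weight. Xiong and Xu expressed its optimal control through a forward-backward system without mean-field terms and two operator equations, one for the mean and one for a Lagrange multiplier. We give a short proof of their theorem under the same assumptions. With the cost as a squared norm, both equations give orthogonality relations, and the theorem follows from the uniqueness of a projection. The equation for the mean is read along the affine set of attainable means, and an example shows that it can be unsolvable otherwise. Our proof also shows that this equation has exactly one solution and that a multiplier exists for that solution.
\end{abstract}

\noindent{\bf Keywords}: Mean-field control, linear quadratic problem, random coefficient, extended Lagrange multiplier, orthogonal projection.

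\noindent{\bf AMS Subject Classification}: 49N10, 60H10, 93E20.

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\FF=\{\cF_t\}$ be its augmented filtration. Given $T>0$ and $x\in\RR^n$, the state $X=X^u$ solves
\begin{equation}\label{state}
\begin{cases}
dX=(AX+A_1\EE X+Bu)\,ds+(CX+C_1\EE X+Du)\,dW,\quad s\in[0,T],\\
X(0)=x.
\end{cases}
\end{equation}
The control $u$ ranges over the Hilbert space $\cU$ of square-integrable, progressively measurable, $\RR^m$-valued processes. Its cost is
\begin{equation}\label{cost}
J(u)=\EE\Big\{\int_0^T\big(\ip{QX}{X}+\ip{Q_1\EE X}{\EE X}+\ip{Ru}{u}\big)ds+\ip{GX(T)}{X(T)}\Big\}.
\end{equation}
All the matrices may be random, and we suppress the time variable.

\medskip
{\bf Problem (MFSLQ)}: {\em Minimize $J$ over $\cU$.}
\medskip

Without the mean-field terms, this is the problem of Bismut \cite{Bismut}, whose Riccati equation was solved by Tang \cite{Tang}. With deterministic coefficients, it was solved by Yong \cite{Yong}, who separated $\EE X$ from $X-\EE X$. Pham \cite{Pham} treated conditional means, with coefficients adapted to the conditioning filtration. For general random coefficients, Wei, Yong and Yu \cite{WYY} characterized optimality by a forward-backward stochastic differential equation (FBSDE for short) with operator coefficients. Wei and Yong \cite{WY} recently developed a closed-loop theory in that framework.

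The work closest to ours is that of Xiong and Xu \cite{XX}. They freeze $\EE X$ at a deterministic function $\al$, enforce $\EE X=\al$ by an extended Lagrange multiplier $\la$, and then optimize over $\al$. Their main theorem \cite[Theorem 2.10]{XX} recovers the optimal control from an ordinary linear FBSDE and two equations for $\al$ and $\la$. The method has been carried over to jump systems \cite{TX}, backward systems \cite{XXY} and Stackelberg games \cite{YXW}. The multipliers are treated by convex duality in \cite{TX}, and by the Lagrange multiplier theorem for a surjective constraint in \cite{YXW}. Shao, Xu and Zhang \cite{SXZ} use a finite-dimensional multiplier for a terminal mean-field cost.

Our contribution is a simpler proof of \cite[Theorem 2.10]{XX}. The original proof solves the relaxed problem, eliminates $\la$ through a set-valued inverse, substitutes the result into the cost, and differentiates in $\al$. We neither eliminate $\la$ nor compute a reduced cost. We observe that the optimal control, the constrained minimizer and the solution of the FBSDE come from a single bilinear form, restricted to two subspaces and their intersection. One application of It\^o's formula identifies the FBSDE, and the equation for $\al$ is settled by one test direction. The only results quoted, apart from basic stochastic calculus, are the Riesz theorem and the well-posedness of uncoupled linear equations with bounded coefficients and no mean-field terms.

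The argument also supplies a multiplier at the optimal mean. Its existence is not addressed in \cite{XX}, and it can fail at other attainable means. The decomposition and the representation are due to Xiong and Xu. The tools are classical: see \cite{Bismut,YZ,WYY} for the Hilbert space view of linear quadratic control and for forward-backward duality, and \cite{Lue} for projections and for multipliers as sensitivities of the cost.

Section \ref{s2} states the results. Section \ref{s3} sets up the projections, Section \ref{s4} treats the FBSDE, and Section \ref{s5} proves the theorem. Section \ref{s6} concludes. The letter $K$ denotes constants that depend only on $T$ and the coefficients.

\section{Main results}\label{s2}

All processes are progressively measurable. We use the following spaces, whose elements take values in $\RR^n$.
\begin{itemize}
\item $L^2_\FF$: processes with $\EE\int_0^T|X|^2ds<\infty$.
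\item $L^{2,c}_\FF$: continuous processes with $\EE\sup_{s\le T}|X(s)|^2<\infty$.
\item $L^2_{\cF_T}$: square-integrable $\cF_T$-measurable random variables.
\item $\LL^2$: square-integrable deterministic functions on $[0,T]$.
\end{itemize}
The assumptions, in force throughout, are those of \cite{XX}.
\begin{itemize}
\item[{\bf (H1)}] The $n\times n$ processes $A,A_1,C,C_1$ and the $n\times m$ processes $B,D$ are bounded.
\item[{\bf (H2)}] The processes $Q,Q_1,R$ and the $\cF_T$-measurable matrix $G$ are bounded, symmetric and positive semi-definite, and $R\ge\delta I_m$ for some $\delta>0$.
\end{itemize}

Two lemmas define the objects in the theorem. Let $\LL^2_0=\{\EE X^u:u\in\cU\}$ be the affine set of attainable means.

\begin{lemma}\label{lemA}
For each $u\in\cU$, equation \eqref{state} has a unique solution in $L^{2,c}_\FF$. The cost $J$ has a unique minimizer $u^*$ on $\cU$. For each $\al\in\LL^2_0$, it has a unique minimizer $u^*_\al$ subject to $\EE X^u=\al$. If $X^*_\al$ denotes the state of $u^*_\al$, there are linear operators $\cP_i,\cK_i$ such that, for all $\al\in\LL^2_0$,
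\begin{equation}\label{K}
X^*_\al=\cP_1x+\cK_1\al,\qquad u^*_\al=\cP_2x+\cK_2\al,\qquad X^*_\al(T)=\cP_3x+\cK_3\al.
\end{equation}
\end{lemma}

The operators $\cK_1,\cK_2,\cK_3$ map a linear subspace of $\LL^2$ containing $\LL^2_0$ into $L^2_\FF$, $\cU$, $L^2_{\cF_T}$, respectively. They need not be bounded or unique. Everything below holds for any operators satisfying \eqref{K}.

For $\al,\la\in\LL^2$, consider the FBSDE
\begin{align}
dX&=(AX+A_1\al+Bu)\,ds+(CX+C_1\al+Du)\,dW,& X(0)&=x,\label{F}\\
dY&=-(A^\top Y+C^\top Z+QX+\la)\,ds+Z\,dW,& Y(T)&=GX(T),\label{B}
\end{align}
coupled by the stationarity condition
\begin{equation}\label{stat}
u=-R^{-1}(B^\top Y+D^\top Z).
\end{equation}

\begin{lemma}\label{lemB}
For all $x\in\RR^n$ and $\al,\la\in\LL^2$, the system \eqref{F}--\eqref{stat} has a unique solution $(X_{\al,\la},Y_{\al,\la},Z_{\al,\la})\in(L^{2,c}_\FF)^2\times L^2_\FF$.
\end{lemma}

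By uniqueness the solution is linear in $(x,\la,\al)$, so $\EE X_{\al,\la}=\cP x+\cL_1\la+\cL_2\al$ with linear operators $\cP,\cL_1,\cL_2$. The equation for the multiplier is
\begin{equation}\label{mult}
\al=\cP x+\cL_1\la+\cL_2\al,
\end{equation}
and the equation for the mean is
\begin{equation}\label{mean}
\begin{split}
&(\cK_1^*Q\cK_1+\EE Q_1+\cK_2^*R\cK_2+\cK_3^*G\cK_3)\al\\
&\qquad+(\cK_1^*Q\cP_1+\cK_2^*R\cP_2+\cK_3^*G\cP_3)x=0.
\end{split}
\end{equation}
In \cite{XX}, equation \eqref{mean} is the first-order condition of a minimization over $\LL^2_0$, and the spaces on which its operators act are left unspecified. Accordingly, we say that $\al\in\LL^2_0$ {\em solves} \eqref{mean} if the left side vanishes when paired with every direction $\be=\al'-\al$, $\al'\in\LL^2_0$. Here the adjoints are defined by $\ip{\cK_i^*y}{\be}=\ip{y}{\cK_i\be}$.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}.
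\begin{itemize}
\item[\rm(i)] Equation \eqref{mean}, in the sense just given, has exactly one solution $\al^*\in\LL^2_0$, namely $\al^*=\EE X^{u^*}$.
\item[\rm(ii)] Equation \eqref{mult} with $\al=\al^*$ has a solution $\la\in\LL^2$.
\item[\rm(iii)] For every such $\la$, the optimal control of Problem (MFSLQ) is
\[
u^*=-R^{-1}(B^\top Y_{\al^*,\la}+D^\top Z_{\al^*,\la}).
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{reading}
Parts (i) and (iii) give \cite[Theorem 2.10]{XX}. They give it also if \eqref{mean} is read as an identity in $\LL^2$, because a solution $\al\in\LL^2_0$ in that sense is a solution in ours. Requiring $\al\in\LL^2_0$ loses nothing: \eqref{mult} says that $X_{\al,\la}$ solves \eqref{state} and has mean $\al$.

The identity in $\LL^2$ can, however, have no solution in $\LL^2_0$. Take $n=m=1$ and $x=Q_1=R=1$, with all other coefficients zero. Then $\LL^2_0=\{1\}$ and $u^*_\al=0$, so the left side of \eqref{mean} equals $1$ for any choice of the operators.
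\end{remark}

\section{A preliminary projection principle}\label{s3}

We quote two standard facts, valid for bounded $A$ and $C$; see \cite[Chapters 1 and 7]{YZ} and \cite{PP}.
\begin{itemize}
\item[(F1)] For $x\in\RR^n$ and $f,g\in L^2_\FF$, the equation $dX=(AX+f)ds+(CX+g)dW$, $X(0)=x$, has a unique solution in $L^{2,c}_\FF$, and
\[
\EE\sup_{s\le t}|X(s)|^2\le K\Big(|x|^2+\EE\int_0^t(|f|^2+|g|^2)ds\Big),\qquad t\le T.
\]
\item[(F2)] For $\zeta\in L^2_{\cF_T}$ and $q\in L^2_\FF$, the equation $dY=-(A^\top Y+C^\top Z+q)ds+Z\,dW$, $Y(T)=\zeta$, has a unique solution in $L^{2,c}_\FF\times L^2_\FF$.
\end{itemize}

A {\em trajectory} is a triple $p=(X,u,\al)\in L^{2,c}_\FF\times\cU\times\LL^2$ that satisfies \eqref{F} for some initial state. Its {\em defect} is $\al-\EE X$, and it is {\em consistent} if its defect is zero. Thus $p$ is consistent exactly when $X$ solves \eqref{state} and has mean $\al$. The defect can be prescribed freely.

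\begin{lemma}\label{lemS}
For each $(x,u,h)\in\RR^n\times\cU\times\LL^2$, exactly one trajectory $S(x,u,h)$ has initial state $x$, control $u$ and defect $h$. The map $S$ is linear and bounded.
\end{lemma}

\begin{proof}
Let $X^{x,u,\al}$ be the solution of \eqref{F}, and put $\cT\al=\EE X^{0,0,\al}$. The defect equals $h$ if and only if $(I-\cT)\al=\EE X^{x,u,0}+h$. By (F1), $|\cT\al(t)|^2\le K\int_0^t|\al|^2ds$, and iteration gives $\|\cT^k\|^2\le(KT)^k/k!$ on $\LL^2$. Hence $I-\cT$ has the bounded inverse $\sum_{k\ge0}\cT^k$, and the claim follows from (F1).
\end{proof}

For trajectories $p=(X,u,\al)$ and $w=(\xi,v,\be)$, define the bounded symmetric form
\[
[p,w]=\EE\Big\{\int_0^T\big(\ip{QX}{\xi}+\ip{Q_1\al}{\be}+\ip{Ru}{v}\big)ds+\ip{GX(T)}{\xi(T)}\Big\}.
\]
Then $J(u)=[p,p]$ for $p=S(x,u,0)$. The symbol $\perp$ refers to this form. Among the trajectories $w=(\xi,v,\be)$ with $\xi(0)=0$, consider the subspaces
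\[
\cM=\{w:\be=\EE\xi\},\qquad \cV=\{w:\be=0\},\qquad \cN=\cM\cap\cV.
\]

\begin{lemma}\label{lemP}
Let $\cH$ be $\cM$, $\cV$ or $\cN$. Then $[\cdot,\cdot]$ is a complete inner product on $\cH$, whose norm is equivalent to the original one. For any trajectory $p_0$ and bounded linear functional $\ell$ on $\cH$, exactly one $p\in p_0+\cH$ satisfies $[p,w]=\ell(w)$ for all $w\in\cH$. If $\ell=0$, it is the unique minimizer of $p\mapsto[p,p]$ on $p_0+\cH$.
\end{lemma}

\begin{proof}
The map $w\mapsto v$ is an isomorphism of normed spaces from $\cM$ onto $\cU$ by Lemma \ref{lemS}, and from $\cV$ onto $\cU$ by (F1). On both spaces, (H2) gives $\delta\|v\|_\cU^2\le[w,w]\le K\|v\|_\cU^2$. Since $\cN$ is closed in $\cM$, the first claim follows. The second is the Riesz theorem for the functional $\ell-[p_0,\cdot]$. If $\ell=0$, then $[p+w,p+w]=[p,p]+[w,w]$ for $w\in\cH$, which gives the third.
\end{proof}

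\begin{proof}[Proof of Lemma \ref{lemA}]
Lemma \ref{lemS} with $h=0$ solves \eqref{state} uniquely. The consistent trajectories starting at $x$ form a coset of $\cM$, and those with a given mean $\al\in\LL^2_0$ form a coset of $\cN$. By Lemma \ref{lemP}, the cost has unique minimizers $p^*=(X^{u^*},u^*,\EE X^{u^*})$ and $p_\al=(X^*_\al,u^*_\al,\al)$ on these cosets. They are characterized there by
\begin{equation}\label{orth}
p^*\perp\cM,\qquad p_\al\perp\cN.
\end{equation}

The consistent trajectories orthogonal to $\cN$, with arbitrary initial states, form a linear space. The map $(X,u,\al)\mapsto\al$ is injective on it. Indeed, $\al=0$ forces $X(0)=0$ by continuity of $\EE X$, so the trajectory lies in $\cN$ and is therefore zero. The inverse map is linear and sends each $\al\in\LL^2_0$ to $p_\al$. This gives \eqref{K}, for instance with $\cP_i=0$.
\end{proof}

\section{The system with an extended Lagrange multiplier}\label{s4}

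We now show that \eqref{F}--\eqref{stat} is the case $\cH=\cV$ of Lemma \ref{lemP}.

\begin{proof}[Proof of Lemma \ref{lemB}]
The trajectories $p=(X,u,\al)$ with the given $x$ and $\al$ form a coset of $\cV$. For each of them, (F2) gives a unique solution $(Y,Z)$ of \eqref{B}. Let $w=(\xi,v,\be)$ be a trajectory with $\xi(0)=0$. It\^o's formula for $\ip{Y}{\xi}$ yields
\[
\EE\ip{GX(T)}{\xi(T)}=\EE\int_0^T\big(\ip{Y}{A_1\be+Bv}+\ip{Z}{C_1\be+Dv}-\ip{QX+\la}{\xi}\big)ds.
\]
The stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality, since each term of its integrand pairs a process in $L^{2,c}_\FF$ with one in $L^2_\FF$. In terms of the form, this identity reads
\begin{equation}\label{ito}
\begin{split}
[p,w]+\ip{\la}{\EE\xi}_{\LL^2}={}&\ip{Ru+B^\top Y+D^\top Z}{v}_\cU\\
&+\ip{\EE(Q_1\al+A_1^\top Y+C_1^\top Z)}{\be}_{\LL^2}.
\end{split}
\end{equation}
On $\cV$ we have $\be=0$, while $v\in\cU$ is arbitrary. Hence \eqref{stat} is equivalent to
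\begin{equation}\label{weak}
[p,w]=-\ip{\la}{\EE\xi}_{\LL^2}\qquad\text{for all }w\in\cV.
\end{equation}
By Lemma \ref{lemP}, exactly one element of the coset satisfies \eqref{weak}.
\end{proof}

We denote this element by $p_{\al,\la}$. Its state is $X_{\al,\la}$, so \eqref{mult} says precisely that $p_{\al,\la}$ is consistent.

\section{Optimal mean-field}\label{s5}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\al^*=\EE X^{u^*}$. Since $\cN\subset\cM$, \eqref{orth} gives $p_{\al^*}=p^*$.

(i) By \eqref{K}, the left side of \eqref{mean} paired with $\al'-\al$ equals $[p_\al,p_{\al'}-p_\al]$. As $p_{\al'}-p_\al\in\cM$, this vanishes when $\al=\al^*$. Conversely, let $\al$ be a solution and take $\al'=\al^*$. Then $w=p^*-p_\al\in\cM$ is orthogonal to both $p_\al$ and $p^*$. Hence $[w,w]=0$, and $\al=\al^*$.

(ii) By the Riesz theorem there is $\la^*\in\LL^2$ with $[p^*,S(0,0,h)]=\ip{\la^*}{h}_{\LL^2}$ for all $h\in\LL^2$. A trajectory $w=(\xi,v,\be)$ with $\xi(0)=0$ equals $S(0,v,0)+S(0,0,\be-\EE\xi)$, and the first summand lies in $\cM$. Therefore
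\begin{equation}\label{price}
[p^*,w]=\ip{\la^*}{\be-\EE\xi}_{\LL^2}.
\end{equation}
For $w\in\cV$ this is \eqref{weak}. Thus $p_{\al^*,\la^*}=p^*$, which is consistent, and so $\la^*$ solves \eqref{mult}.

(iii) If $\la$ solves \eqref{mult} with $\al=\al^*$, then $p_{\al^*,\la}$ is consistent with mean $\al^*$. Since $\EE\xi=0$ on $\cN$, \eqref{weak} gives $p_{\al^*,\la}\perp\cN$. By \eqref{orth}, $p_{\al^*,\la}=p_{\al^*}=p^*$. Its control, given by \eqref{stat}, is therefore $u^*$.
\end{proof}

\begin{remark}
Other attainable means may have no multiplier. Take $n=m=1$ and $B=R=1$, with all other coefficients zero. The control $u\equiv1$ attains $\al(s)=x+s$. Here $Y(s)=\int_s^T\la\,dr$, so \eqref{mult} would require $\int_s^T\la\,dr=-1$ for almost every $s$, which is impossible.

The construction of $\cK_i$ through $\cL_1^{-1}$ in \cite[Lemma 2.8]{XX} thus reaches only the means that have a multiplier. Theorem \ref{main} remains true if \eqref{K} and \eqref{mean} are posed on this smaller affine set. That set contains $\al^*$ by (ii), and the uniqueness proof in (i) tests only $\al'=\al^*$.
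\end{remark}

\begin{remark}
Comparing \eqref{price} with \eqref{ito} at $(p^*,\la^*)$, for arbitrary $\be$, gives
\[
\la^*=\EE\big(Q_1\al^*+A_1^\top Y_{\al^*,\la^*}+C_1^\top Z_{\al^*,\la^*}\big).
\]
With this value, \eqref{B} is the adjoint equation of the maximum principle \cite[Theorem 2.1]{XX}. Part (ii) could also be deduced from that principle, at the price of first solving a mean-field backward equation.
\end{remark}

\section{Conclusion}\label{s6}

Under (H1) and (H2), the representation of Xiong and Xu reduces to three relations for one bilinear form: $p^*\perp\cM$, $p_\al\perp\cM\cap\cV$, and \eqref{weak} on $\cV$. The optimal mean has a multiplier because the defect $\al-\EE X$ can be prescribed freely once $\al$ is allowed to vary. The Riccati decoupling of \eqref{F}--\eqref{stat} in \cite[Section 4]{XX} is a separate result, which we have neither used nor reproved.

\end{document}
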